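# Safe and Smooth Crossing of First-Order Platoons on Closed Paths: Global Stability at One Intersection and an Extension to Several

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Pei, Ahmed and Jayawardhana studied $2N+1$ first-order vehicles on a closed path with one central intersection. Their theorem gives collision-free exponential convergence to a uniform platoon for small initial errors, a small barrier gain and a prescribed switching sequence. We remove all three restrictions. A new distributed controller, which also uses vehicle labels at the intersection, meets the same objectives from every initial state that satisfies the safety requirements. Its speeds are bounded and nonnegative, and it converges at the exponential rate of cyclic pursuit on a ring. The intersection may be noncentral and the number of vehicles even, provided each loop is longer than the desired spacing and is not a multiple of it.

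A second controller treats any number of intersections, with separated conflict zones at least as long as the minimum gap. If the uniform platoon clears the zones with positive margin, it keeps crossing zones mutually exclusive and converges exponentially from every safe state with no overfull road link. For one intersection, no forward-moving controller succeeds from any other state. Finally, the original controller is shown to work for all positive gains when the initial spacing errors are below $\pi/(N(2N+1))$.

## I. Introduction

A platoon that circulates through an unsignalized intersection has two competing tasks. It must equalize its gaps, and it must disturb them whenever one vehicle yields to another. On a closed path each disturbance returns to the intersection, so yielding might prevent convergence indefinitely.

Related work falls into three groups. **(i)** On open roads, virtual platooning merges conflicting lanes into one virtual lane [2], and rhythmic control lets streams alternate according to a preset timetable [3]. **(ii)** For robots on fixed paths, stopping policies prevent collisions and deadlocks [4], [5]. The RMTRACK rule [6] executes a collision-free plan under delays, starting from the plan's initial configuration. These results concern safety and progress rather than convergence to uniform spacing. **(iii)** On closed roads, min-plus models describe the flow and gridlock of two loops sharing a junction [7], while cyclic pursuit [8] provides spacing laws in the absence of junctions.

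The closest work is that of Hu, Pei, Ahmed and Jayawardhana [1], who add a repulsive barrier to cyclic pursuit. Their Theorem 1 concerns $2N+1$ point vehicles, one central intersection and an alternating switching sequence. With $R=\pi/(2N+1)$, it requires in particular that the gains $k_1,k_2$ and the initial spacing errors satisfy

$$
\frac{k_2}{k_1}<\frac{1-\cos 2R}{\sqrt{N+1}-1},\qquad |e_i(0)|<\frac{k_2R}{k_1}. \tag{1}
$$

The admissible errors are therefore $O(N^{-7/2})$. Noncentral and multiple intersections are left open in [1], and we know of no later improvement.

*Contribution:*

1. In the setting of [1], we achieve all four objectives of [1] globally and exponentially, for every pursuit gain. The result extends to any single intersection whose loop lengths exceed the desired spacing and are not multiples of it (Theorem 1).
2. We treat several intersections, with safety defined by separated conflict zones no shorter than the minimum gap. Our condition on the intersection locations is necessary except in a boundary case. For one intersection, our set of admissible initial states is the largest possible for forward motion (Theorem 2).
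3. For the unchanged controller of [1], we remove the gain condition and the switching hypothesis, and allow initial errors below $R/N$ (Theorem 3). This radius is sharp when the desired speed exceeds $k_1R/(N+1)$. For $N\ge2$, no gains make that controller globally safe, so a global theorem needs a different one (Section V).

Several ingredients are borrowed. The virtual lane comes from [2], the alternating timetable appears in [1], [3], and the principle of never stopping the most delayed agent is used in [6]. The exact linearization of exponential car-following laws goes back to Newell [9]. Barrier inequalities [10] and the max–min argument for consensus [11] are standard. The new steps are an estimate showing that braking cannot destroy exponential convergence if it spares the most delayed vehicle, and crossing rules that reach this regime safely in uniformly bounded time.

*Notation:* An $n$-periodic sequence is identified with a vector in $\mathbb R^n$, and its sums run over one period. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Differential inequalities hold almost everywhere.

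## II. Preliminary

### A. Closed Paths with Intersections

The path is parametrized by a $2\pi$-periodic phase and has $M\ge1$ intersections. Each is described by the two phases $a<b<a+2\pi$ at which the path visits it. These $2M$ phases are distinct modulo $2\pi$. They and their translates by $2\pi\mathbb Z$ are called *gates*.

Each gate $c$ has a *partner* $c'$, defined by $a'=b$, $b'=a+2\pi$ and periodicity. A *link* is an interval $[c,c^+)$ between consecutive gates.

### B. Multi-Vehicle Systems

There are $n\ge3$ vehicles with dynamics $\dot\theta_i=u_i$. We lift the phases to $\mathbb R$ and set $\theta_{i+n}=\theta_i+2\pi$, so the labels $i$ and $i+n$ name the same vehicle. The desired speed is $v_d>0$. The desired spacing, gaps, errors and *crossing margin* are

$$
h=\frac{2\pi}{n},\quad g_i=\theta_{i+1}-\theta_i,\quad e_i=g_i-h,\quad \rho=\min_{(a,b)}\operatorname{dist}(b-a,h\mathbb Z)\le\frac h2 .
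$$

The *central case*, studied in [1], is $M=1$, $(a,b)=(0,\pi)$ and $n=2N+1$. There $\rho=\pi/n$.

Define the $n$-periodic offsets, leads and spread by

$$
x_i=\theta_i-ih-v_dt,\qquad y_i=x_i-\min_m x_m,\qquad \Omega=\max_i y_i .
$$

A vehicle with $y_i=0$ is a most delayed one. Since $e_i=y_{i+1}-y_i$, the error vector $\mathbf e$ satisfies

$$
\|\mathbf e\|_\infty\le\Omega\le\lfloor n/2\rfloor\,\|\mathbf e\|_\infty . \tag{2}
$$

Moreover, $\Omega<2\pi$ whenever all gaps are positive.

A *passage* of the intersection $(a,b)$ is a pair $p=(i,c)$ with $i\in\mathbb Z$ and $c\in\{a,b\}$. Because the labels are lifted, each crossing on each lap corresponds to exactly one passage. Its *distance* is $D_p=c-\theta_i$ and its *slot* is $S_p=c-ih$. It is *pending* if $D_p>0$ and *completed* otherwise. For $p=(i,c)$ and $\tilde p=(m,\tilde c)$,

$$
D_p-D_{\tilde p}=S_p-S_{\tilde p}+y_m-y_i\ \ge\ S_p-S_{\tilde p}-y_i . \tag{3}
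$$

If $\rho>0$, the slots alternate between the two gates. Consecutive slots differ by an amount in $[\rho,h-\rho]$, and slots two apart differ by $h$.

### C. Safe- and Smooth-Crossing Platoon

The *head* of a gate $c$ is $\max\{i:\theta_i<c\}$. If $j$ and $k$ are the heads of $a$ and $b$, put

$$
d_{j,k}=(a-\theta_j)-(b-\theta_k).
$$

Let $\ell\ge0$ be the minimum gap.

**Definition 1.** The control objectives are:

- **P1.** $e_i(t)\to0$ for all $i$.
- **P2.** $g_i(t)>\ell$ for all $i$ and $t\ge0$.
- **P3.** $\dot\theta_i(t)\to v_d$ for all $i$.
- **P4.** At each intersection and each $t>0$, $d_{j,k}(t)\ne0$ and the two gates are not both occupied.

For $\ell=0$ these are the objectives of [1], with the last clause of P4 added. To model an intersection of positive size, we attach a *zone* $[c,c+\Delta)$ to each gate and replace P4 by:

- **P4′.** At no time $t\ge0$ are the zones of a gate and of its partner both occupied.

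### D. Problem Formulation

**Problem 1.** Find distributed inputs that achieve P1–P4, or P1–P3 and P4′, from as many initial states as possible.

**Assumption 1.** $g_i(0)>\ell$ for all $i$.

**Assumption 2.** $d_{j,k}(0)\ne0$.

For $\ell=0$ these are Assumptions 1 and 2 of [1]. They only require safety at the initial time. The next two assumptions are used for P4′ alone.

**Assumption 3.** $\Delta>0$, $\ell\le\Delta$, and every link is longer than $\Delta$.

A link of length $L$ containing $K$ vehicles is *overfull* if $(K-1)\ell\ge L-\Delta$.

**Assumption 4.** At $t=0$, no two partner zones are both occupied and no link is overfull.

Under Assumptions 1 and 3, a link cannot be overfull if $\ell=0$, if its zone is empty, or if all gaps are at least $\ell+\Delta$.

## III. Controller Design

### A. Equilibrium Existence

The crossing margin determines whether the uniform platoon is safe.

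**Lemma 1.** (i) If $\Omega(t)<\rho$ for all $t\ge0$, then P4 holds and all gaps exceed $h/2$. (ii) If $\rho<\Delta$, no motion achieves P1, P3 and P4′.

*Proof.* (i) By (3), passages at the two gates of an intersection satisfy $|D_p-D_{\tilde p}|\ge\rho-\Omega>0$. Also $g_i\ge h-\Omega>h/2$.

(ii) Choose an intersection and an integer $q$ such that $\xi=qh-(b-a)$ satisfies $|\xi|<\Delta$. By P3, there are arbitrarily late times at which $\theta_1\equiv a+(\Delta-\xi)/2$ modulo $2\pi$. Along these times, P1 gives $\theta_{1+q}\to b+(\Delta+\xi)/2$ modulo $2\pi$. Both points are interior to their zones, so P4′ fails. ∎

### B. Distributed Controllers

Each vehicle is assigned some *clearances*, which measure how far it may advance. One of them is always $g_i-\ell$, and the others come from a crossing rule. Let $w_i$ be the smallest clearance of vehicle $i$. For a gain $k_1>0$ and a speed limit $\bar v>v_d$, set

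$$
u_i=\min\Big\{v_d\exp(\mu e_i),\ \bar v,\ \frac{\bar v}{\gamma}\max\{w_i,0\}\Big\},\qquad \mu=\frac{k_1}{v_d}. \tag{4}
$$

The constant $\gamma>0$ is fixed by the rule. The first entry linearizes to the pursuit law $v_d+k_1e_i$, and always $0\le u_i\le\bar v$. A *solution* is a continuous trajectory whose right derivative equals (4) at every time.

**Relay rule** (for $M=1$, $\ell=0$ and P4). Put

$$
\gamma=\rho/2,\qquad s=h-\gamma,\qquad \hat s=\max\Big\{s,\ \min_{p\text{ pending}}D_p\Big\}.
$$

A pending passage is *admitted* if $D_p\le\hat s$. List the admitted passages as $p_1,\dots,p_r$ by increasing distance, with gate $a$ first in a tie. The *invited* passage $p_{r+1}$ is the pending, non-admitted passage with the smallest slot. A pending passage gives its vehicle the following clearance:

- **(R1)** $D_{p_\nu}-D_{p_{\nu-1}}$ for the passage $p_\nu$, $2\le\nu\le r+1$;
- **(R2)** $D_p-\hat s$ for each pending $p\notin\{p_1,\dots,p_{r+1}\}$;
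- **(R3)** $D_{p_1}$ for the passage $p_1$, if $r=1$.

Thus the admitted passages form a virtual lane, which is entered in slot order. The front vehicle does not cross until a successor has joined the lane.

**Quota rule** (for any $M$ and P4′). Put $\gamma=\rho-\Delta$. For each gate $c$, define

$$
q_c=\Big\lceil\frac{c'-c}{h}\Big\rceil,\qquad Q_c=\#\{i\in\mathbb Z:\ c\le\theta_i<c'+\Delta\},
$$

and let $O_c$ be the number of vehicles in its zone. The gate is *open* if $Q_c<q_c$ and $O_{c'}=0$. Otherwise it is *closed*, and its head $j$ receives the clearance $c-\theta_j$.

**Remark 1.** Both rules are static feedbacks and need no clock. A clearance of at least $\gamma$ has no effect in (4). Besides each vehicle's own gap, the relay rule therefore needs only the labels and positions of the two heads and of the approaching vehicles with $D_p<\hat s+\gamma$. The quota rule needs the head's distance to the gate and vehicle counts that change only at that intersection. Labels and counts are information that the controller of [1] does not use.

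We will use two properties of (4). First, every clearance $w$ of vehicle $i$ has the form $\psi-\theta_i$, where $\psi$ is Lipschitz and nondecreasing in the phases. While it remains assigned,

$$
\dot w\ge-u_i\ge-(\bar v/\gamma)\max\{w,0\}, \tag{5}
$$

so a positive clearance cannot reach zero in finite time. Second, for $0<\varepsilon\le\gamma$,

$$
w_i\ge\varepsilon\ \Longrightarrow\ u_i\ge u_*(\varepsilon):=\min\{v_d\exp(-\mu h),\ \bar v\varepsilon/\gamma\}. \tag{6}
$$

**Barrier controller of [1].** This is

$$
u_i=v_d+k_1e_i+k_2\eta_i,\qquad \varphi(d)=\operatorname{sgn}(d)\max\{R-|d|,0\}, \tag{7}
$$

where an intersection contributes $-\varphi(d_{j,k})$ to $\eta_j$ and $\varphi(d_{j,k})$ to $\eta_k$. For $M>1$ we add the contributions.

## IV. Main Results

Let $\lambda=k_1(1-\cos h)$, the decay rate of linear cyclic pursuit on a ring without intersections. Our convergence estimate is

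$$
\|\mathbf e(t)\|\le C\exp(-\lambda t)\,\|\mathbf e(0)\|,\qquad t\ge0. \tag{8}
$$

Here $C$ depends on $n$, the geometry and the controller parameters, but not on the initial state.

**Theorem 1.** *Let $M=1$, $\ell=0$, $\rho>0$ and $h<b-a<2\pi-h$; this includes the central case. Let $k_1>0$ and $\bar v>v_d$ be arbitrary. From every initial state satisfying Assumptions 1 and 2, the controller (4) with the relay rule has a unique solution on $[0,\infty)$. This solution achieves P1–P4 and satisfies (8).*

**Theorem 2.** *Let Assumption 3 hold, and let $k_1>0$ and $\bar v>v_d$ be arbitrary.*

1. *If $\rho>\Delta$, then from every initial state satisfying Assumptions 1 and 4, the controller (4) with the quota rule has a unique solution on $[0,\infty)$. This solution achieves P1–P3 and P4′ and satisfies (8).*
2. *If $\rho<\Delta$, no controller achieves these objectives from any state.*
3. *If $M=1$ and Assumption 1 or 4 fails, no controller with nonnegative speeds achieves them.*

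**Theorem 3.** *Let $\ell=0$ and $0<R\le\rho$, and let $M\ge1$ and $k_1,k_2>0$ be arbitrary. Every Carathéodory or Filippov solution under (7) with $\Omega(0)<\rho$ achieves P1–P4 and satisfies (8). In the central case with $R=\pi/n$, this holds whenever $\|\mathbf e(0)\|_\infty<R/N$.*

We first establish the supporting lemmas. The theorems are proved at the end of the section.

### A. Convergence of the Platoon under Braking

For an $n$-periodic sequence $z$, the discrete Wirtinger inequalities [12] give

$$
\sum_i z_i(z_{i+1}-z_i)=-\frac12\sum_i(z_{i+1}-z_i)^2\le
\begin{cases}
-(1-\cos h)\|z\|^2, & \text{if }\sum_i z_i=0,\\
-(1-\cos\frac h2)\|z\|^2, & \text{if some } z_i=0.
\end{cases} \tag{9}
$$

The constants come from the spectra of the cycle Laplacian and of the Dirichlet path Laplacian on $n-1$ interior nodes.

For convergence, all we need from a crossing rule is the inequality

$$
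w_i\ge\gamma-y_i\qquad\text{for all } i. \tag{10}
$$

The gap clearance always obeys this bound, because $g_i-\ell\ge h-\ell-y_i$ and $h-\ell\ge\gamma$ under both rules.

**Lemma 2.** Suppose a solution under (4) has positive gaps and satisfies (10) for all $t\ge T$. Then P3 holds, and

$$
\Omega(t)\le C_1\exp(-\lambda(t-T))\,\Omega(T),\qquad t\ge T,
$$

where $C_1\ge1$ is independent of the solution and of $T$.

*Proof.* **Step 1: Monotonicity.** Let $x_{\min}=\min_i x_i$. At almost every time, $\dot x_{\min}=\dot x_i$ for a minimizing index $i$. Such an index has $y_i=0$, hence $e_i\ge0$ and $w_i\ge\gamma$. Thus $u_i\ge v_d$ and $\dot x_{\min}\ge0$. A maximizing index has $e_i\le0$ and hence $u_i\le v_d$. Therefore $\max_i x_i$ and $\Omega$ are nonincreasing on $[T,\infty)$.

**Step 2: Decay during braking.** Put $z_i=\exp(\mu y_i)-1\ge0$. Using $\dot x_{\min}\ge0$ and $u_i\le v_d\exp(\mu e_i)$, we obtain

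$$
\dot z_i=\mu\exp(\mu y_i)(u_i-v_d-\dot x_{\min})\le k_1\exp(\mu y_i)\big(\exp(\mu e_i)-1\big)=k_1(z_{i+1}-z_i).
$$

Multiply by $z_i$ and sum. Some $z_i$ vanishes at each time, so the second case of (9) applies. With $\lambda_0=k_1(1-\cos\frac h2)$, this gives

$$
\mu\Omega(t)\le\|z(t)\|\le\exp(-\lambda_0(t-T))\|z(T)\|\le\sqrt n\,\exp\big(2\pi\mu-\lambda_0(t-T)\big).
$$

**Step 3: The final rate.** Since $\bar v>v_d$, there is $\omega\in(0,\gamma)$ with $v_d\exp(\mu\omega)\le\bar v(1-\omega/\gamma)$. By Step 2, $\Omega\le\omega$ from some time $T'=T+\tau$ on, where $\tau\ge0$ is independent of the solution and of $T$. For $t\ge T'$, (4) and (10) give $u_i=v_d\exp(\mu e_i)$.

The variables $Z_i=\exp\big(\mu(x_i-x_{\min}(T'))\big)$ then lie in $[1,\exp(\mu\omega)]$ and solve $\dot Z_i=k_1(Z_{i+1}-Z_i)$. Their mean is constant. By the first case of (9), the norm of their deviation from the mean decays at rate $\lambda$. Since

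$$
\mu\Omega\le\max_i Z_i-\min_i Z_i\le\mu\exp(\mu\omega)\,\Omega,
$$

we get $\Omega(t)\le\sqrt{2n}\exp(\mu\omega-\lambda(t-T'))\,\Omega(T')$. Together with Step 1, this proves the estimate with $C_1=\sqrt{2n}\exp(\mu\omega+\lambda\tau)$. Finally, $e_i\to0$ gives $u_i\to v_d$. ∎

### B. Safe Crossing under the Relay Rule

The hypotheses of Theorem 1 hold throughout this subsection. Since both loops are longer than $h$, distinct passages of the same vehicle satisfy

$$
D_p-D_{\tilde p}=S_p-S_{\tilde p},\qquad |S_p-S_{\tilde p}|>h. \tag{11}
$$

**Lemma 3.** There is a unique solution on $[0,\infty)$, and it satisfies P2 and P4. After $t=0$, a passage becomes admitted only while it is invited. Admitted passages keep their order and are completed in that order.

*Proof.* Start from a state with positive gaps and $d_{j,k}\ne0$. The latter means that the nearest pending passage is unique. Freeze the list $p_1,\dots,p_{r+1}$ and the assignment of clearances. The resulting system is locally Lipschitz. Follow it until the first *event*, at which $D_{p_1}=0$ or $D_{p_{r+1}}=s$.

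At the starting time all clearances are positive, except for (R1) at a tie $D_{p_\nu}=D_{p_{\nu-1}}$ with $3\le\nu\le r$. At such a tie, the vehicle of $p_\nu$ has zero speed. At most two passages share a distance, one per gate, so $p_{\nu-1}$ has positive clearance. By (11), the other pending passages of its vehicle are not admitted, so their clearances are positive too. That vehicle thus has positive speed, and the tie opens immediately in list order.

By (5), all clearances are now positive after the starting time, up to and including the event. Hence the gaps stay positive, the list keeps its order, and unlisted pending passages stay beyond $\hat s$. The frozen assignment therefore agrees with the rule until the event. Conversely, phases never decrease and ties open as described, so any solution keeps its current assignment for a short time. This gives uniqueness.

The event $D_{p_1}=0$ requires $r\ge2$, by (R3) and (5). It leaves $p_2$ as the unique nearest pending passage. At the event $D_{p_{r+1}}=s$, the invited passage is admitted strictly behind $p_r$. After either event, or both together, the construction can be restarted. Speeds are bounded, so only finitely many events occur in bounded time.

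Thus P2 holds and $d_{j,k}\ne0$ at all times. All speeds are positive for $t>0$, so a vehicle then occupies a gate only at the instant it completes a passage. Passages are completed one at a time, which proves P4. ∎

The next lemma excludes deadlock, however close the vehicles are initially.

**Lemma 4.** Let $\varepsilon=\gamma/(n+1)$. At every time, some vehicle has $w_i\ge\varepsilon$.

*Proof.* Every pending, non-admitted passage $p$ has clearance at least $D_p-\hat s$. Write $p_1=(f,c)$. Since $p_1$ is nearest, $\theta_{f+1}\ge c$ and so $g_f\ge D_{p_1}$. By (11) and $\hat s\le D_{p_1}+s$, the other pending passages of vehicle $f$ have clearance greater than $h-s=\gamma$. If $D_{p_1}\ge\varepsilon$, then $w_f\ge\varepsilon$. Assume from now on that $D_{p_1}<\varepsilon$, so that $\hat s=s$.

**Case 1: $r=1$.** Write the invited passage as $p_2=(i,\tilde c)$. The passage $(f-1,c)$ is pending and not admitted, and has slot $S_{p_1}+h$. By (11), all later passages of vehicle $f$ have larger slots. Hence $p_2$ belongs to a different vehicle, none of whose passages is admitted.

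By minimality of its slot, $p_2$ is the nearest pending passage of that vehicle. The others have clearance greater than $h$. The passage $(i+1,\tilde c)$ has a smaller slot than $p_2$, so it is completed or equals $p_1$. Consequently, both $g_i$ and the clearance (R1) of $p_2$ are at least $D_{p_2}-D_{p_1}>s-\varepsilon\ge\varepsilon$. Thus $w_i\ge\varepsilon$.

**Case 2: $r\ge2$.** Let $i\ge f$ be the smallest label with $g_i\ge\varepsilon$. The gaps sum to $2\pi$, so $i<f+n$. If $i=f$, then $w_f\ge\varepsilon$ because (R3) is absent.

If $i>f$, then $c\le\theta_i<c+n\varepsilon$. The next gate lies beyond $c+h$. Every pending passage of vehicle $i$ therefore has distance greater than $h-n\varepsilon=s+\varepsilon$, and again $w_i\ge\varepsilon$. ∎

**Lemma 5.** There is $T_0$, independent of the initial state, such that (10) holds for $t\ge T_0$. If $\Omega(0)<\rho$, it holds for all $t\ge0$.

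*Proof.* Call a state *ordered* if the pending passages are exactly those with slots at least $S_{p_1}$, and $p_1,\dots,p_{r+1}$ have consecutive increasing slots.

**Step 1: Ordered states satisfy (10).** Let $i$ be the vehicle receiving the clearance. By (3), a clearance (R1) is at least $\rho-y_i$. A passage in (R2) is at least two slots after $p_1$, so

$$
D_p-\hat s\ge D_p-D_{p_1}-s\ge h-s-y_i=\gamma-y_i .
$$

In (R3) we have $D_{p_2}>s$, so

$$
D_{p_1}\ge D_{p_2}-(h-\rho)-y_i>\rho-\gamma-y_i=\gamma-y_i .
$$

**Step 2: The state becomes ordered.** By Lemma 3, an ordered state stays ordered. If $\Omega(0)<\rho$, then (3) shows that distances and slots have the same order at $t=0$. The initial state is then ordered.

In general, let $S^*$ be the largest slot of a passage with $D_p(0)\le\hat s(0)$. All passages with larger slots are initially pending and not admitted. By Lemma 3, they are admitted and completed in slot order. The state is therefore ordered once every passage with $S_p\le S^*$ is completed. By (3), each such passage has

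$$
D_p(0)\le\hat s(0)+\Omega(0)<4\pi .
$$

By Lemma 4 and (6), the total displacement of the $n$ vehicles by time $t$ is at least $u_*(\varepsilon)t$. The gaps are positive, so any two displacements differ by less than $2\pi$. Every vehicle has thus advanced by at least $4\pi$ at time $T_0=6\pi n/u_*(\varepsilon)$. ∎

### C. Safe Crossing under the Quota Rule

The hypotheses of part 1 of Theorem 2 hold throughout this subsection. The two loops of an intersection have total length $nh$, and neither length is a multiple of $h$. The intervals defining $Q_c$ and $Q_{c'}$ cover the two zones twice and the rest of the path once. Hence

$$
q_c+q_{c'}=n+1,\qquad Q_c+Q_{c'}=n+O_c+O_{c'},\qquad q_ch\ge c'-c+\rho. \tag{12}
$$

**Lemma 6.** There is a unique solution on $[0,\infty)$, and it satisfies P2 and P4′. A vehicle reaches a gate only if that gate was open immediately before.

*Proof.* The assignment of clearances changes only when a vehicle reaches an endpoint of a zone. Zones are half-open and speeds lie in $[0,\bar v]$. The assignment is therefore constant for a short time after each instant, and changes finitely often in bounded time. Between changes the system is locally Lipschitz, which gives existence and uniqueness. By (5), P2 holds and no vehicle reaches a closed gate.

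Partner gates are never both open, since this would give $Q_c+Q_{c'}\le n-1$, contrary to (12). Suppose a vehicle reaches $c$ at time $t>0$. Just before $t$, gate $c$ was open, so the zone of $c'$ was empty and $c'$ was closed. That zone is thus still empty at time $t$. Hence there is no first time at which P4′ fails. ∎

**Lemma 7.** There is $T_0$, independent of the initial state, such that (10) holds for $t\ge T_0$. If $\Omega(0)<\rho$, it holds for all $t\ge0$.

*Proof.* Call an occupant $i$ of the zone of $c$ *regular* if $\theta_{i+q_c}\ge c'+\Delta$. This property persists because phases never decrease. A vehicle that enters through an open gate is regular, since fewer than $q_c$ of the labels ahead of it lie before $c'+\Delta$. By Lemma 6, only initial occupants can be irregular.

**Step 1: If all occupants are regular, then (10) holds.** Let $c$ be closed, with head $j$. We claim that $Q_c\ge q_c$. This is immediate if $O_{c'}=0$. Otherwise, regularity of the rearmost occupant of the zone of $c'$ gives $Q_{c'}\le q_{c'}$. Then (12) gives $Q_c\ge n+1-q_{c'}=q_c$.

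It follows that $\theta_{j+q_c}<c'+\Delta$. Using (12) again,

$$
c-\theta_j=c-\theta_{j+q_c}+q_ch+y_{j+q_c}-y_j>\rho-\Delta-y_j=\gamma-y_j .
$$

**Step 2: Small initial spread.** If $\Omega(0)<\rho$, an initial occupant $i$ of the zone of $c$ satisfies $\theta_{i+q_c}>\theta_i+q_ch-\rho\ge c'$. The zone of $c'$ is empty by Assumption 4, so $i$ is regular.

**Step 3: Initial occupants leave in bounded time.** Choose $\varepsilon\in(0,\gamma]$ such that

$$
n\varepsilon\le L-\Delta-(K-1)\ell
$$

for every link length $L$ and every $K\in\{1,\dots,n\}$ for which the right side is positive. This choice does not depend on the initial state.

Suppose vehicle $i$ starts in the link $[c,c^+)$, with $n_i$ vehicles ahead of it in that link. Define its target

$$
\hat\theta_i=c^+-\varepsilon-n_i(\ell+\varepsilon).
$$

No link is initially overfull, so $c+\Delta\le\hat\theta_i\le c^+-\varepsilon$. Moreover, $\hat\theta_{i+1}-\hat\theta_i\ge\ell+\varepsilon$. This is an equality within a link, and across links it follows from $\Delta\ge\ell$.

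Let $\zeta=\max_i(\hat\theta_i-\theta_i)$, so that $\zeta(0)<2\pi$. While $\zeta>0$, a maximizing vehicle has $g_i\ge\hat\theta_{i+1}-\hat\theta_i\ge\ell+\varepsilon$ and is at least $\varepsilon$ from the next gate. By (6), $\dot\zeta\le-u_*(\varepsilon)$. All initial occupants have therefore left their zones by $T_0=2\pi/u_*(\varepsilon)$, and Step 1 applies. ∎

### D. The Barrier Controller as a Consensus System

In [1, eq. (25)] the barrier is replaced by a linear term, which is exact only while $|d_{j,k}|\le R$. The following lemma keeps the barrier one-sided and does not depend on the switching order.

**Lemma 8.** If $R\le\rho$ and $\Omega<\rho$, the dynamics under (7) have the form

$$
\dot x_i=k_1(x_{i+1}-x_i)+\sum_m\beta_{im}(x_m-x_i),\qquad \beta_{im}=\beta_{mi}\in[0,Mk_2]. \tag{13}
$$

*Proof.* By (3), $d:=d_{j,k}=d^*+x_k-x_j$, where $d^*$ is a slot difference with $|d^*|\ge\rho$. Since $\Omega<\rho$, the numbers $d$ and $d^*$ have the same sign. If $0<d<R$, then

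$$
0<\varphi(d)=R-d\le d^*-d=x_j-x_k .
$$

The case $-R<d<0$ is symmetric, and $\varphi(d)=0$ for $|d|\ge R$. In every case $\varphi(d)=\beta(x_j-x_k)$ with $\beta\in[0,1]$. Summing over the intersections gives (13). ∎

### E. Proofs of the Theorems

*Proof of Theorem 1.* Lemma 3 gives existence, uniqueness, P2 and P4. Lemmas 2 and 5 give P3. If $\Omega(0)<\rho$, Lemma 2 applies with $T=0$. Otherwise it applies with $T=T_0$, and $\Omega<2\pi\le(2\pi/\rho)\Omega(0)$ at all times. In both cases,

$$
\Omega(t)\le\frac{2\pi C_1}{\rho}\exp(-\lambda(t-T_0))\,\Omega(0),\qquad t\ge0 .
$$

By (2), this implies (8) and P1. ∎

*Proof of Theorem 2.* Part 1 follows in the same way from Lemmas 2, 6 and 7. Part 2 is Lemma 1(ii).

For part 3, an initial gap of at most $\ell$ violates P2, and two initially occupied partner zones violate P4′. It remains to consider an overfull link. Since $M=1$, it has the form $[c,c')$. Let it initially contain the vehicles $i,\dots,i+K-1$, where $K\ge2$ by Assumption 3. By P3, the front one eventually reaches $c'$. At that time, nonnegative speeds and P2 give

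$$
c\le\theta_i<c'-(K-1)\ell\le c+\Delta .
$$

Both zones are then occupied, contradicting P4′. ∎

*Proof of Theorem 3.* For fixed $x$, the right sides allowed by (13) form a compact convex set that depends continuously on $x$. Hence, while $\Omega<\rho$, Filippov solutions also satisfy (13) almost everywhere. Such solutions exist because the feedback is measurable and locally bounded [13].

Under (13), a maximal coordinate has nonpositive derivative and a minimal one has nonnegative derivative. Thus $\Omega(t)\le\Omega(0)<\rho$, and solutions extend to all $t\ge0$. Lemma 1(i) gives P2 and P4.

Symmetry of $\beta$ keeps the mean $\bar x$ constant. For $\tilde x_i=x_i-\bar x$, (9) gives

$$
\frac12\frac{d}{dt}\|\tilde x\|^2=k_1\sum_i\tilde x_i(\tilde x_{i+1}-\tilde x_i)-\sum_{i<m}\beta_{im}(x_i-x_m)^2\le-\lambda\|\tilde x\|^2 .
$$

The quantities $\|\tilde x\|$, $\Omega$ and $\|\mathbf e\|$ are equivalent norms on vectors of zero mean, so (8) and P1 follow. By (13), $|\dot\theta_i-v_d|\le(k_1+nMk_2)\Omega\to0$, which is P3. In the central case, (2) shows that $\|\mathbf e(0)\|_\infty<R/N$ implies $\Omega(0)<R=\rho$. ∎

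## V. Examples

These analytical examples concern the barrier controller (7) in the central case, with $\ell=0$ and, unless stated otherwise, $R=\pi/n$.

**Example 1 (The radius $R/N$ is sharp).** Suppose $v_d>k_1R/(N+1)$. Consider the state $\theta^*$ with

$$
\theta_1=0,\qquad g_0=\dots=g_N=\frac{\pi}{N+1},\qquad g_{N+1}=\dots=g_{2N}=\frac{\pi}{N}.
$$

Its errors are $-R/(N+1)$ and $R/N$. Its heads are $j=0$ and $k=N+1$, and $d_{j,k}=0$.

Run the flow $\dot\theta_i=v_d+k_1e_i$ backward from $\theta^*$ for a short time. Since $\dot\theta_1>0$, the heads along this segment are $1$ and $N+1$. There $|d_{j,k}|$ is close to $\pi/(N+1)>R$, so the barrier vanishes and the segment solves (7). Thus, for every $\epsilon>R/N$, P4 fails from some state that satisfies Assumptions 1 and 2 and $\|\mathbf e(0)\|_\infty<\epsilon$.

**Example 2 (No gains give global safety).** Let $N\ge2$ and $k_1,k_2>0$. Fix $\varepsilon\in(0,R)$ with $3k_1\varepsilon<k_2(R-\varepsilon)$. For small $\delta>0$, take

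$$
\theta_{-1}=-2\varepsilon-\delta,\qquad\theta_0=-2\varepsilon,\qquad\theta_1=\varepsilon,\qquad\theta_2=\pi-\varepsilon,
$$

and place the remaining vehicles at fixed distinct phases in $(\pi,3\pi/2)$. Assumptions 1 and 2 hold, with $d_{0,2}=\varepsilon$. Initially,

$$
\dot g_{-1}=k_1(3\varepsilon-\delta)-k_2(R-\varepsilon)<0 .
$$

As long as $g_{-1}>0$, this derivative stays below a negative constant on a time interval, with both the constant and the interval independent of small $\delta$. For sufficiently small $\delta$ the gap therefore closes, and P2 fails. By Theorem 1, the relay rule succeeds from all initial states in Examples 1 and 2.

**Example 3 (Comparison with (1)).** For $N\ge4$, condition (1) forces

$$
\|\mathbf e(0)\|_\infty<\frac{2\pi^2R}{(2N+1)^2(\sqrt{N+1}-1)}<\frac RN .
$$

Theorem 3 thus covers every case of [1, Theorem 1] with $N\ge4$, and enlarges the radius from $O(N^{-7/2})$ to order $N^{-2}$. For $N\le3$, the numerical conditions of [1] allow radii above $R/N$ for some gains, and Example 1 shows that these conditions alone do not ensure P4.

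The simulation in [1] uses $n=21$, $k_1=3.5$, $k_2=25$ and $R=\pi/43$, whereas (1) requires $k_2<0.068$. Theorem 3 applies to those parameters whenever $\Omega(0)<\pi/21$.

## VI. Conclusion

The crossing problem of [1] has a global solution with exponential convergence once vehicle labels are available at the intersection. The same braking estimate handles several intersections with conflict zones, under Assumptions 1, 3 and 4 and the margin condition $\rho>\Delta$. Locally, the original controller needs no restriction on its positive gains.

Our results concern first-order vehicles whose commanded speeds may jump, and the constant in (8) has not been optimized. Open questions include bounded acceleration, global convergence without labels or counts, the boundary case $\rho=\Delta$, and the exact set of recoverable states when $M\ge2$ and $\ell>0$.
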